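# Merton's Problem beyond the Blow-up of the Riccati–Volterra Equation in Affine Volterra Models with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dro and Gnabeyeu solve Merton's problem in multivariate Volterra–Heston markets with volatility jumps, assuming a moment condition and a continuous solution of a Riccati–Volterra equation. We show that continuous solutions do not cover all markets with finite value, and we determine on which sets of dates the optimal strategy can be infinite.

Consider fractional kernels and power utility with exponent in $(0,1)$. A set $E\subset[0,T)$ is, in some market with finite value, the set of dates at which the optimal proportion in a stock of Hurst index $H\in(0,\frac12)$ is infinite if and only if $E$ is a $G_\delta$ set, has zero Riesz capacity of order $\frac12-H$, and stays away from $T$. Three stocks with smooth, time-dependent volatility of volatility suffice. With continuous coefficients and positive correlations, the Riccati solution can blow up before $T$ while the value stays finite, even for jumps with all exponential moments. Blow-up before $T$ does force an infinite value for one stock with $C^1$ coefficients, for constant coefficients, and in the absence of state-dependent jumps.

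For exponential utility and a long–short position in two variance swaps, outside the sign condition of Dro and Gnabeyeu, every $G_\delta$ set of zero capacity occurs with constant coefficients. The optimal hedge can then be unbounded on every time interval.

## 1 Introduction

In affine stochastic volatility models, the portfolio problem of Merton [Me] reduces to a Riccati equation. For Volterra–Heston models this is an integral equation, used for portfolio choice in [HW, AD, Gn]. The underlying transform theory is developed in [ALP] and, with jumps, in [BLP].

Dro and Gnabeyeu [DG1] treat several stocks with different Hurst indices, time-dependent volatility of volatility, and common volatility jumps with affine intensity; see also [DG2]. Their theorems require a continuous solution of the Riccati–Volterra system. For power utility they stop at its blow-up time $T_{\max}$. Solvability of the system is left as an open question.

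Earlier results suggest that nothing lies beyond $T_{\max}$. For Markovian affine processes, exponential moments are finite exactly when the Riccati system has a continuous solution [KM]. In the rough Heston model, moments explode exactly when the fractional Riccati equation blows up [GGP]. Volterra equations with singularities at interior times appear in [LY], but there the singularities are built into the coefficients.

We show that this picture fails once roughness, jumps and several assets are combined. The Riccati solution can blow up and come back, and the investor's problem remains well posed. For semilinear heat equations the analogous alternative is known as complete or incomplete blow-up [BC, GV].

**Main contributions.** All kernels are fractional. Items (i)–(iii) concern power utility with exponent in $(0,1)$.

(i) We characterize the sets of dates at which an optimal proportion can be infinite (Theorem 3.3). Their largest possible Hausdorff dimension is $\frac12-H$. The examples have three stocks and $C^\infty$ coefficients.

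(ii) We construct incomplete blow-up with jump measures having all exponential moments, so that the nonlinearity is entire (Theorem 3.4). This example has three rough stocks, positive correlations and continuous coefficients.

(iii) We prove that blow-up is complete for one stock with $C^1$ coefficients, whatever the jump law, and in three simpler cases (Theorem 3.5). In these cases the horizon in [DG1] cannot be pushed beyond $T_{\max}$.

(iv) For exponential utility and a claim outside the sign condition of [DG1], we give constant-coefficient markets with a unique optimal hedge in which the Riccati–Volterra equation has no continuous solution on any interval $[0,\varepsilon]$ (Theorem 3.6).

Two of our tools adapt known ideas. The verification step follows the truncation and minimal-solution method of [KM]. Lemma 5.3 is a version, for a one-sided kernel and absolutely continuous measures, of the theorem of Deny and Choquet on the infinities of a potential [De, Ch]; see also [HN].

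**Organization of the Work.** Section 2 describes the market. Section 3 states the results, and Section 4 gives an explicit two-stock example. The proofs are in Section 5. Appendix A shows that the markets exist.

**Notations.**

- $K_\alpha(s)=s^{\alpha-1}/\Gamma(\alpha)$ for $s>0$, and $K_\alpha(s)=0$ for $s\le0$. The Hurst index is $H=\alpha-\frac12$. Convolution is written $*$, and $\|\cdot\|_p$ is the $L^p$ norm.
- Inequalities between vectors are componentwise. Constants $C$ may change from line to line.
- For $\alpha\in(\frac12,1)$ put $\mathcal I(m)=\iint|t-s|^{\alpha-1}m(ds)m(dt)$. The Riesz capacity of order $1-\alpha=\frac12-H$ of a Borel set $E$ is $\operatorname{Cap}(E)=\sup1/\mathcal I(m)$, over probability measures $m$ carried by $E$. We call $E$ *$\alpha$-polar* if $\operatorname{Cap}(E)=0$.
- A polar Borel set has open neighbourhoods of arbitrarily small capacity [La, Ch. II], and has Hausdorff dimension at most $1-\alpha$. A compact set of finite $(1-\alpha)$-dimensional Hausdorff measure is polar [Ma, Ch. 8].

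## 2 Preliminaries: the variance process and the market

### 2.1 The variance process

Fix $T>0$ and $d\ge1$.

**Assumption 2.1.**

1. $K=\operatorname{diag}(K_{\alpha_1},\dots,K_{\alpha_d})$ with $\alpha_i\in(\frac12,1]$, and $g_0=V_0+K*\mu$ with $V_0\in(0,\infty)^d$, $\mu\in\mathbb R_+^d$.
2. $A\in\mathbb R^{d\times d}$ has nonnegative off-diagonal entries.
3. Each $\sigma_i\in C[0,T]$ is strictly positive or identically zero.
4. $\nu_0,\dots,\nu_d$ are finite measures on $\mathbb R^d_+\setminus\{0\}$ with finite second moments.

The variance solves, $dt\otimes d\mathbb P$-a.e.,
$$V_t=g_0(t)+\int_0^tK(t-s)\,dZ_s,\qquad dZ_t=AV_t\,dt+\operatorname{diag}\Big(\sigma_i(T-t)\sqrt{V^i_t}\Big)dW_t+\int x\,N(dt,dx).\tag{2.1}$$
The jump measure $N$ has compensator $(\nu_0+\sum_iV^i_t\nu_i)(dx)\,dt$, and $\widetilde N$ denotes the compensated measure. This is the equation of [DG1] with drift $\mu+\int x\,\nu_0(dx)+DV$, where $D_{ji}=A_{ji}+\int x_j\,\nu_i(dx)$.

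### 2.2 The market

The interest rate is zero. The stocks follow
$$dS^i_t/S^i_t=\theta_iV^i_t\,dt+\sqrt{V^i_t}\,dB^i_t,\qquad\theta_i\ge0,\tag{2.2}$$
where $B$ and $W$ are $d$-dimensional Brownian motions with $d\langle B^i,W^j\rangle_t=\rho_i\delta_{ij}\,dt$.

A *market* is a weak solution of (2.1)–(2.2) in which $V$ is predictable, nonnegative and has paths in $L^2(0,T)$, and $t\mapsto\mathbb E|V_t|$ is essentially bounded. By Appendix A, a market exists for all such data. Our results hold for every market with the given data.

## 3 Merton's problem and the singular set of the optimal strategy

▷ *Problem formulation.* A strategy is a progressive process $\pi$ with $\sum_i\int_0^T(\pi^i_t)^2V^i_t\,dt<\infty$ a.s. Two strategies are identified when their $i$-th components agree $V^i_t\,dt\otimes d\mathbb P$-a.e. for each $i$. Since $\mathbb EV^i_t>0$ for a.e. $t$, by (F3) below, a deterministic representative is unique up to Lebesgue-null sets.

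Put $J_k(u)=\int(e^{u\cdot x}-1)\,\nu_k(dx)\in(-\infty,\infty]$. Both utilities lead to the equation
$$\psi=K*F(\cdot,\psi),\qquad F_i(s,u)=z_i+\frac\chi2\big(\theta_i+\rho_i\sigma_i(s)u_i\big)^2+\frac12\sigma_i(s)^2u_i^2+(A^\top u)_i+J_i(u),\tag{3.1}$$
with $\chi\ge-1$ and $z\in\mathbb R^d$ specified below. The variable $s$ is the time to maturity.

**Definition 3.1.** A *solution* of (3.1) is a function $\psi=K*G$ with $G\in L^1$ and $G=F(\cdot,\psi)$ a.e. We set
$$Y(\psi)=\int_0^T\big(G(s)\cdot g_0(T-s)+J_0(\psi(s))\big)\,ds.$$
Let $T_{\max}$ be the supremum of the $\tau\in[0,T]$ such that (3.1) has a continuous solution on $[0,\tau]$. The *singular set* of $\pi\in L^1(0,T)$ is
$$\operatorname{Sing}(\pi)=\Big\{t\in[0,T):\ \limsup_{h\downarrow0}\Big|\frac1h\int_t^{t+h}\pi_r\,dr\Big|=\infty\Big\}.$$

The singular set does not depend on the version of $\pi$. A solution lies in $L^2$ because $K$ does. Hence $G^-\in L^2$, and the integral $K*G$ defines $\psi(s)\in(-\infty,\infty]^d$ at every $s$. We always use this version.

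### 3.1 Power utility

Let $U(x)=x^\gamma/\gamma$ with $\gamma\in(0,1)$, and take $\chi=\gamma/(1-\gamma)$, $z=0$. Strategies are proportions of wealth:
$$X^\pi=x_0\,\mathcal E\Big(\sum_i\int\pi^i\,dS^i/S^i\Big),\qquad\mathcal V=\sup_\pi\mathbb E\,U(X^\pi_T),\qquad x_0>0.$$
In [DG1] one also requires $\mathbb E\sup_t(X^\pi_t)^p<\infty$ for some $p>1$. This does not change $\mathcal V$: stop trading when wealth reaches a high level and apply Fatou's lemma. We do not impose this condition on the optimizer.

The first statement is preparatory.

**Proposition 3.2.**

(a) Let $G\in L^1$ and $\psi=K*G$ satisfy $G\ge F(\cdot,\psi)$ a.e. and $J_0(\psi)\in L^1$. Then $\mathcal V<\infty$.

(b) If $\mathcal V<\infty$, then (3.1) has a smallest nonnegative solution $\psi$, and $\mathcal V=U(x_0)e^{Y(\psi)}$. The unique optimal strategy is
$$\pi^{*i}_t=\frac{\theta_i+\rho_i\,(\sigma_i\psi^i)(T-t)}{1-\gamma}.\tag{3.2}$$

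Our main result is the following.

**Theorem 3.3.** Let $\alpha\in(\frac12,1)$ and $E\subset[0,T)$. The following are equivalent.

1. There is a market with $\mathcal V<\infty$ and a stock $i$ with $\alpha_i=\alpha$ such that $\operatorname{Sing}(\pi^{*i})=E$.
2. $E$ is an $\alpha$-polar $G_\delta$ set and $T\notin\overline E$.

More precisely, assume 2. Let stock 1 be any rough Heston stock of index $\alpha$, with constant coefficients, no jumps and $\rho_1\sigma_1\ne0$, whose own Riccati equation has a continuous solution on $[0,T]$. Then 1 holds for this stock after adding two stocks with $\alpha_2=\alpha_3=1$ and positive $\sigma_2,\sigma_3\in C^\infty[0,T]$. Only $V^2$ and $V^3$ jump, and the jump measure can have arbitrarily small mass and second moment.

**Remarks.**

1. The hypothesis on stock 1 holds for small $\theta_1$, by Lemma 5.1.
2. In every market with finite value, $\dim_{\mathrm H}\operatorname{Sing}(\pi^{*i})\le\frac12-H_i$, and this bound is attained.
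3. In the examples (3.1) has only one solution, so $T_{\max}\le T-\sup E$ when $E\neq\emptyset$. The ratio $T_{\max}/T$ can thus be arbitrarily small while $\mathcal V<\infty$.

In those examples the jump measure need not have all exponential moments. A different mechanism works when it does.

**Theorem 3.4.** Let $\alpha\in(\frac12,1)$ and $\tau\in(0,T)$. There is a market with $d=3$, $\alpha_i=\alpha$, $\rho_i>0$ and continuous positive $\sigma_i$ such that:

- $\int e^{r|x|}\nu_k(dx)<\infty$ for all $r>0$ and all $k$;
- $\mathcal V<\infty$;
- $T_{\max}\le\tau$, and $\pi^*$ is essentially unbounded on $[T-\tau,T]$.

Roughness, state-dependent jumps and time dependence are each needed for incomplete blow-up. With $C^1$ coefficients, so is a second asset.

**Theorem 3.5.** Assume one of the following:

(a) all $\alpha_i$ equal $1$;

(b) $\nu_1=\dots=\nu_d=0$;

(c) all $\sigma_i$ are constant;

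(d) $d=1$ and $\sigma_1\in C^1[0,T]$.

If $\mathcal V<\infty$, then the solution in Proposition 3.2(b) is continuous on $[0,T)$. In particular, $T_{\max}<T$ implies $\mathcal V=\infty$.

### 3.2 Exponential utility

Let $U(x)=-e^{-\gamma x}/\gamma$ with $\gamma>0$. Strategies are now amounts, so $X^\pi=x_0+\sum_i\int\pi^i\,dS^i/S^i$. As in [DG1], a strategy is admissible if $e^{-\gamma X^\pi}$ is of class D, and the investor maximizes
$$\mathbb E\,U(X^\pi_T-\Xi),\qquad\Xi=\int_0^T\zeta\cdot V_t\,dt.$$
In (3.1) take $\chi=-1$ and $z=\gamma\zeta$. Our $\psi$ is then $\gamma$ times that of [DG1].

**Theorem 3.6.** Let $\alpha\in(\frac12,1)$, $\kappa\ge0$, $\sigma>0$ and $\rho_1\ne0$. Consider the constant data
$$(\alpha_i)=(\alpha,1,1),\quad A=-\operatorname{diag}(\kappa,2,1),\quad(\sigma_i)=(\sigma,0,0),\quad\theta=0,\quad\nu_0=\nu_2=\nu_3=0,$$
and a claim with $\zeta_1=0$ and $\zeta_2>0>\zeta_3$. For every $\alpha$-polar $G_\delta$ set $E\subset[0,T)$ there is a measure $\nu_1$ such that:

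1. equation (3.1) has exactly one solution $\psi$, and the value is $U(x_0)e^{Y(\psi)}>-\infty$;
2. the unique optimal admissible strategy is $\pi^*_t=(\gamma^{-1}\rho_1\sigma\psi^1(T-t),0,0)$;
3. $\operatorname{Sing}(\pi^{*1})=E$.

If $E$ is dense in $[0,T)$, then $T_{\max}=0$ and $\pi^{*1}$ is essentially unbounded on every interval.

**Remark.** Dense polar $G_\delta$ sets exist: intersect open neighbourhoods of $\mathbb Q\cap(0,T)$ whose capacities tend to zero. The paper [DG1] assumes $\zeta_i\le\theta_i^2/(2\gamma)$. Here that condition fails in one coordinate, by an amount that can be arbitrarily small.

## 4 An explicit example: two stocks and Gamma jumps

For power utility, many singular sets can be obtained with two stocks and a standard jump law. Let $E\subset(0,T)$ be compact and nonempty, and suppose that
$$\int_0^T\operatorname{dist}(t,E)^{-\beta}\,dt<\infty\quad\text{for some }\beta\in[\alpha,1).\tag{4.1}$$
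This covers finite sets and self-similar Cantor sets of any dimension below $1-\alpha$.

**Proposition 4.1.** Let stock 1 be as in Theorem 3.3. One can add a stock with $\alpha_2=1$ and continuous $\sigma_2>0$, whose variance has Gamma jumps of shape $\beta/2$ arriving at rate $\varepsilon V^1_t$, with the following properties for all small $\varepsilon>0$.

1. $\mathcal V<\infty$ and $\operatorname{Sing}(\pi^{*1})=E$.
2. If $E=\{t_0\}$ and $\beta>\alpha$, then $\sigma_2\in C^\infty$ and $|\pi^{*1}_t|\asymp|t-t_0|^{\alpha-\beta}$ as $t\to t_0$ from either side.
3. In the same market, the value is infinite for every exponent $\gamma'\in(\gamma,1)$.

For instance, $H=0.1$ and shape $0.45$ give a position of size $|t-t_0|^{-0.3}$. By item 3, this example lies on the boundary of the region of finite value. We do not claim that any of our examples is stable under perturbation of the data.

## 5 Proofs of the main results

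▷ *Preliminaries.* We use four standard facts. Put $\bar\alpha=\min_i\alpha_i$.

**(F1)** For $\lambda\ge0$ let $K^\lambda_\alpha(s)=s^{\alpha-1}\mathrm E_{\alpha,\alpha}(-\lambda s^\alpha)$, where $\mathrm E$ denotes the Mittag-Leffler functions [GKMR]. Then $K_\alpha^\lambda>0$ on $(0,\infty)$ and $\lambda\int_0^sK^\lambda_\alpha=1-\mathrm E_\alpha(-\lambda s^\alpha)$. The function $\mathrm E_\alpha(-x)$ is positive and decreases to $0$. Moreover, $v=K_\alpha*G$ if and only if $v=K^\lambda_\alpha*(G+\lambda v)$. We write $K^\lambda$ for the corresponding diagonal kernel.

**(F2)** If $v$ and $h\ge0$ are integrable and $|v|\le CK_{\bar\alpha}*(h+|v|)$, then $|v|\le C'K_{\bar\alpha}*h$. This follows by summing the iterated kernels.

**(F3)** Let $v=V_0+K*(\mathsf Av)+K*m$, where $m\ge0$ is a finite vector measure and $\mathsf A(s)$ is bounded with nonnegative off-diagonal entries. Choose $\lambda$ with $\mathsf A+\lambda I\ge0$ entrywise. Applying (F1) and iterating gives $v^i\ge V^i_0\,\mathrm E_{\alpha_i}(-\lambda T^{\alpha_i})>0$ a.e.

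**(F4)** For a finite measure $m\ge0$ and every $s$, we have $h^{-1}\int_{s-h}^sK_\alpha*m\to(K_\alpha*m)(s)$ as $h\downarrow0$. Indeed, $h^{-1}\int_{r-h}^rK_\alpha$ tends to $K_\alpha(r)$ and is at most $CK_\alpha(r)$. Use dominated convergence if $(K_\alpha*m)(s)<\infty$, and Fatou's lemma otherwise.

For a solution $\psi=K*G$, the function $K*G^-$ is continuous. So (F4) shows, when $\sigma_i>0$, that
$$\operatorname{Sing}\big((\sigma_i\psi^i)(T-\cdot)\big)=\{t\in[0,T):\ \psi^i(T-t)=\infty\}.\tag{5.1}$$

**Lemma 5.1.** Let $\alpha\in(\frac12,1]$, let $b,c$ be bounded and measurable, and let $f\in L^1(0,T)$. Consider
$$w=K_\alpha*(f+bw+cw^2).$$

(i) On each interval $[0,\tau]$ there is at most one solution in $L^2$.

(ii) There is $\varepsilon_0>0$ such that for $\|f\|_1\le\varepsilon_0$ a solution $w_f$ exists on $[0,T]$. For such $f,f'$,
$$|w_f|\le CK_\alpha*|f|,\qquad\|w_f-w_{f'}\|_2\le C\|f-f'\|_1.$$

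(iii) If moreover $c\ge0$ and $f^-\in L^2$, then at every point of $[0,T]$,
$$K_\alpha*f-C\|f\|_1\le w_f\le CK_\alpha*|f|.$$

The constants do not depend on $f$.

*Proof.* (i) The difference $v$ of two solutions satisfies $v=K_\alpha*(hv)$ with $h\in L^2$. If $v=0$ on $[0,t]$, then
$$\|v\|_{L^2(t,t+\eta)}\le\|K_\alpha\|_{L^2(0,\eta)}\|h\|_2\|v\|_{L^2(t,t+\eta)}.$$
Hence $v=0$ on $[0,t+\eta]$, for some $\eta>0$ independent of $t$.

(ii) For $g\ge0$, Cauchy–Schwarz gives $(K_\alpha*g)^2\le\|g\|_1\,K_\alpha^2*g$. Also $(K_\alpha*K_\alpha^2)(s)=Cs^{3\alpha-2}\le C'K_\alpha(s)$ on $(0,T]$. Therefore, everywhere,
$$K_\alpha*(K_\alpha*g)^2\le C\|g\|_1\,K_\alpha*g.\tag{5.2}$$
Let $\mathcal Sh$ solve $v=K_\alpha*(h+bv)$, so that $|\mathcal Sh|\le C_0K_\alpha*|h|$ by (F2). For small $\|f\|_1$, inequality (5.2) shows that $w\mapsto\mathcal S(f+cw^2)$ preserves the closed set $\{w\in L^2:|w|\le2C_0K_\alpha*|f|\}$. On this set $\|w\|_2\le C\|f\|_1$. The estimate
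$$\|\mathcal S(f+cw^2)-\mathcal S(f'+cw'^2)\|_2\le C\|f-f'\|_1+C\|w+w'\|_2\|w-w'\|_2$$
gives both the contraction property and the Lipschitz bound.

(iii) The lower bound follows from $|K_\alpha*(bw_f)|\le C\|w_f\|_2$. The upper bound follows from (ii), (5.2) and $K_\alpha*K_\alpha\le CK_\alpha$. ∎

For a strategy $p$ put
$$I^p=\sum_i\int p^i\,dS^i/S^i,\qquad L(p)=I^p_T+\int_0^Tz\cdot V_t\,dt-\frac{1+\chi^{-1}}2\sum_i\int_0^T(p^i_t)^2V^i_t\,dt.$$
The terminal utility equals $U(x_0)e^{L(p)}$, with $p=\gamma\pi$ for power utility and $p=-\gamma\pi$ for exponential utility. For $n\le\infty$, let $J^n$ and $F^n$ be defined with the measures $\nu_k$ restricted to $\{|x|\le n\}$.

**Lemma 5.2.** Let $G\in L^1$ and $\psi=K*G$, and suppose $J^n_k(\psi)\in L^1$ for all $k$. Put $p^{\psi,i}_t=\chi(\theta_i+\rho_i\sigma_i\psi^i)(T-t)$, and define the positive local martingale
$$M=\mathcal E\Big(\sum_i\int\sqrt{V^i_t}\,\big(p^i_t\,dB^i_t+(\sigma_i\psi^i)(T-t)\,dW^i_t\big)+\iint_{|x|\le n}\big(e^{\psi(T-t)\cdot x}-1\big)\widetilde N(dt,dx)\Big).$$

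(i) We have
$$\begin{aligned}L(p)={}&\log M_T+\int_0^T\big(G(s)\cdot g_0(T-s)+J^n_0(\psi(s))\big)ds+\int_0^T\big(F^n(\cdot,\psi)-G\big)(T-t)\cdot V_t\,dt\\&-\frac1{2\chi}\sum_i\int_0^T(p^i_t-p^{\psi,i}_t)^2V^i_t\,dt+\int_0^T\!\!\int_{|x|>n}\psi(T-t)\cdot x\,N(dt,dx).\end{aligned}\tag{5.3}$$

(ii) If $n<\infty$ and $p,\psi$ are bounded, then $M$ is a martingale, and $\mathbb E_{\mathbb Q}\int_0^T|V_t|\,dt<\infty$ for $\mathbb Q=M_T\cdot\mathbb P$.

*Proof.* (i) For bounded $G$, the stochastic Fubini theorem gives
$$\int_0^TG(T-t)\cdot\big(V_t-g_0(t)\big)\,dt=\int_0^T\psi(T-t)\cdot dZ_t.\tag{5.4}$$
Both sides are continuous maps of $G\in L^1$ into $L^1(\mathbb P)$, because $\mathbb E|V_t|$ is bounded and $\|\psi\|_2\le C\|G\|_1$. So (5.4) holds for all $G\in L^1$.

Now expand $\log M_T$, and use (5.4) and (2.1) to eliminate the integral with respect to $W$. The terms involving $p^i$ are $\big[(\theta_i+\rho_i\sigma_i\psi^i)p^i-(p^i)^2/(2\chi)\big]V^i$. Completing the square gives (5.3).

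(ii) We localize as in [ALP, Lemma 7.3]. Let $\tau_k=T\wedge\inf\{t:\int_0^t\sum_iV^i\ge k\}$. Then $M^{\tau_k}$ is the stochastic exponential of a martingale with bounded predictable bracket, hence a martingale. Put $\mathbb Q_k=M_{\tau_k}\cdot\mathbb P$ and $u_k(t)=\mathbb E_{\mathbb Q_k}\int_0^{t\wedge\tau_k}\sum_iV^i$.

By Girsanov's theorem, the drift of $Z^{\tau_k}$ and the predictable bracket of its martingale part under $\mathbb Q_k$ have densities at most $C(1+|V|)$, uniformly in $k$. Hence
$$\mathbb E_{\mathbb Q_k}\sup_{r\le t}|Z_{r\wedge\tau_k}|\le C(1+u_k(t)).$$
The integrated equation $\int_0^tV=\int_0^tg_0+(K*Z)(t)$ now gives $u_k\le C+CK_{\bar\alpha}*u_k$. So $u_k(T)\le C$ and $\mathbb Q_k(\tau_k<T)\le C/k$. Thus $\mathbb EM_T\ge\mathbb Q_k(\tau_k=T)\to1$. The last claim follows by monotone convergence. ∎

### 5.1 Proof of Proposition 3.2

Under the hypothesis of (a), all $J_k(\psi)$ are integrable. Since $\chi>0$ and $\mathbb EM_T\le1$, identity (5.3) with $n=\infty$ bounds $\mathbb Ee^{L(p)}$ uniformly in $p$. This proves (a). For a solution, the bound is $e^{Y(\psi)}$.

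*Step 1 (Truncation).* Write $F(s,u)=a+\mathsf A(s)u+\Phi(s,u)$, where
$$a_i=\tfrac12\chi\theta_i^2,\qquad\mathsf A=A^\top+\operatorname{diag}(\chi\theta_i\rho_i\sigma_i),\qquad\Phi_i=c_iu_i^2+J_i(u),\qquad c_i=\tfrac12(1+\chi\rho_i^2)\sigma_i^2.$$
For $u\ge0$ put $\Phi^n_i=c_i(u_i\wedge n)^2+J^n_i(u\wedge n)$. This function is Lipschitz in $u$, and nondecreasing in $u$ and $n$. Choose $\lambda$ with $\mathsf A+\lambda I\ge0$. Starting from $0$, the iterates of the order-preserving map
$$\phi\mapsto K^\lambda*\big(a+(\mathsf A+\lambda I)\phi+\Phi^n(\cdot,\phi)\big)\tag{5.5}$$
converge uniformly to a continuous $\psi_n\ge0$. By (F1), $\psi_n=K*G_n$ with
$$G_n=a+\mathsf A\psi_n+\Phi^n(\cdot,\psi_n)\le F^n(\cdot,\psi_n).$$
The $\psi_n$ increase with $n$ and lie below every nonnegative solution. Lemma 5.2 with $p=p^{\psi_n}$ gives
$$\mathcal V\ge U(x_0)e^{Y_n},\qquad Y_n=\int_0^T\big(G_n(s)\cdot g_0(T-s)+J^n_0(\psi_n(s))\big)ds.$$

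*Step 2 (Passage to the limit).* Let $m$ solve $m=g_0+K*(\mathsf A(T-\cdot)^\top m)$. By (F3), its components are bounded below by a positive constant. Fubini's theorem gives
$$\int_0^TG_n(s)\cdot g_0(T-s)\,ds=\int_0^T\big(a+\Phi^n(s,\psi_n(s))\big)\cdot m(T-s)\,ds.$$
If $\mathcal V<\infty$, it follows that $\Phi^n(\cdot,\psi_n)$ and $J_0^n(\psi_n)$ are bounded in $L^1$. By (F2), $\psi_n$ is bounded in $L^2$. Monotone convergence shows that $\psi=\lim\psi_n$ is a solution and that $Y_n\to Y(\psi)<\infty$. It is the smallest nonnegative solution, and $\mathcal V=U(x_0)e^{Y(\psi)}$.

*Step 3 (The optimizer).* Lemma 5.2(ii) with $p=-\theta$ and $\psi=0$ provides an equivalent local martingale measure. We use [KS, Theorem 2.2]: if such a measure exists, the value is finite, and $U$ satisfies the Inada conditions and has asymptotic elasticity below one, then an optimal nonnegative wealth process exists and has strictly positive terminal value.

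This process is a supermartingale under the martingale measure, so it is strictly positive and comes from a strategy $\pi$. For $p=\gamma\pi$ we have $\mathbb Ee^{L(p)}=e^{Y(\psi)}$. By (5.3) this forces $p=p^\psi$, which is (3.2). ∎

### 5.2 The infinities of a one-sided potential

**Lemma 5.3.** Let $\alpha\in(\frac12,1)$.

(i) If $0\le f\in L^1(\mathbb R)$, then $\{K_\alpha*f=\infty\}$ is an $\alpha$-polar $G_\delta$ set.

(ii) Let $\delta\ge0$, and let $E\subset(\delta,\infty)$ be a bounded $\alpha$-polar $G_\delta$ set. Then $E=\{K_\alpha*f=\infty\}$ for some $0\le f\in L^1(\mathbb R)$ vanishing on $(-\infty,\delta]$.

*Proof.* In this proof $K=K_\alpha$. For atomless $m$ we have $\mathcal I(m)=2\Gamma(\alpha)\int(K*m)\,dm$.

(i) The set is $G_\delta$ because $K*f$ is lower semicontinuous. Suppose it carries a nonzero measure $m$ of finite energy, which is necessarily atomless. After restricting $m$ to a compact set $\Delta$ of positive measure, we may assume that $u(s)=\int K(t-s)\,m(dt)$ is bounded on $\Delta$.

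If $s'$ is the first point of $\Delta$ in $[s,\infty)$, then $u(s)\le u(s')$, since $K$ decreases on $(0,\infty)$. If there is no such point, then $u(s)=0$. So $u$ is bounded on $\mathbb R$, and $\int(K*f)\,dm=\int fu<\infty$. This is a contradiction.

(ii) *Step 1 (An equilibrium measure).* Let $O\subset(0,\infty)$ be bounded, open and nonempty. For $\lambda>0$, iteration from $0$ and (F1) give a solution $0\le u_\lambda\le1$ of
$$u_\lambda=\lambda K^\lambda_\alpha*(1_O+1_{O^c}u_\lambda).$$
By (F1), $u_\lambda=K*g_\lambda$ with $g_\lambda=\lambda1_O(1-u_\lambda)\ge0$. Also $u_\lambda\ge\lambda K_\alpha^\lambda*1_O\to1$ on $O$ as $\lambda\to\infty$. By the definition of capacity,
$$\|g_\lambda\|_1^2\le\operatorname{Cap}(O)\,\mathcal I(g_\lambda)\le2\Gamma(\alpha)\operatorname{Cap}(O)\,\|g_\lambda\|_1.$$
Let $m$ be a weak limit point of $g_\lambda\,ds$. It is carried by $\overline O$ and has mass at most $2\Gamma(\alpha)\operatorname{Cap}(O)$. Testing against continuous functions gives $K*m\le1$ a.e., and $K*m=1$ a.e. on $O$. By (F4) both statements hold without exceptional points. In particular $m$ has no atoms.

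*Step 2 (Replacing $m$ by a density).* We use a one-sided form of the Evans–Vasilesco continuity principle. Put $k_\varepsilon=K1_{(0,\varepsilon]}$. Then $k_\varepsilon*m\downarrow0$ pointwise as $\varepsilon\downarrow0$. By Egorov's theorem, $m=\sum_{j\ge1}m_j$, where $m_j$ is the restriction of $m$ to a compact set $\Delta_j$ on which this convergence is uniform.

If $t'$ is the last point of $\Delta_j$ in $(-\infty,t]$, then $(k_\varepsilon*m_j)(t)\le(k_\varepsilon*m_j)(t')$. So $k_\varepsilon*m_j\to0$ uniformly on $\mathbb R$. Hence $K*m_j$ is a uniform limit of the continuous functions $(K-k_\varepsilon)*m_j$. It vanishes at infinity, so it is uniformly continuous.

Mollify each $m_j$ so finely that its potential changes by at most $2^{-j-1}$, and add the results. We obtain a function $g\ge0$, vanishing outside any prescribed neighbourhood of $\overline O$, with
$$\|g\|_1\le2\Gamma(\alpha)\operatorname{Cap}(O),\qquad K*g\le2\ \text{ on }\mathbb R,\qquad K*g\ge\tfrac12\ \text{ on }O.\tag{5.6}$$

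*Step 3 (Summation).* Write $E=\bigcap_nO_n$ with decreasing bounded open sets $O_n\subset(\delta,\infty)$. Cover each $O_n$ by open intervals $I$ whose concentric triples $3I$ lie in $O_n$ and are locally finite there. List the intervals of all these covers as $I_1,I_2,\dots$ Each point of $E$ lies in $I_j$ for infinitely many $j$. Every other point lies in $3I_j$ for only finitely many $j$.

If $E\cap I_j=\emptyset$, put $g_j=0$. Otherwise apply (5.6) to an open set $O$ with $E\cap I_j\subset O\subset I_j$, obtaining $g_j$ supported in $2I_j$. Choose $\operatorname{Cap}(O)$ so small that $\|g_j\|_1\le2^{-j}$ and $K*g_j\le2^{-j}$ outside $3I_j$. Then $f=\sum_jg_j$ has infinite potential exactly on $E$. ∎

### 5.3 Proofs of Theorem 3.3 and Proposition 4.1

The next lemma shows that, along a suitable curve, the jump term can reproduce any nonnegative integrable function up to a small $L^2$ error. Such an error has a bounded potential because $K_\alpha\in L^2$.

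**Lemma 5.4.** Let $\xi:[0,T]\to\mathbb R^d$ be continuous, let $\delta\in[0,T)$, and let $y\in C^1[0,T]$ satisfy $y'>0$. Suppose that continuous maps $x:(\delta,T]\to\mathbb R^d_+\setminus\{0\}$ and $\ell:(\delta,T]\to(0,\infty)$ satisfy
$$x(t)\cdot\xi(s)\le\ell(t)-\big(y(s)-y(t)\big)^2\quad\text{for all }s\in[0,T],\ t\in(\delta,T],\tag{5.7}$$
with equality when $s\ge\delta$. Let $0\le f\in L^1(0,T)$ vanish on $[0,\delta]$, and let $\varepsilon>0$. Then there is a measure $\nu$, carried by the rays through the points $x(t)$, such that
$$\int(1+|x|^2)\,\nu(dx)\le\varepsilon,\qquad\Big\|\int(e^{x\cdot\xi(\cdot)}-1)\,\nu(dx)-f\Big\|_2\le\varepsilon.$$

*Proof.* First let $h\ge0$ be bounded, with compact support in $(\delta,T]$. Let $\nu_{h,R}$ be the image under $t\mapsto Rx(t)$ of the measure $\sqrt{R/\pi}\,e^{-R\ell(t)}h(t)y'(t)\,dt$. Its mass and second moment tend to $0$ as $R\to\infty$. By (5.7),
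$$0\le\int e^{x\cdot\xi(s)}\nu_{h,R}(dx)\le\sqrt{R/\pi}\int e^{-R(y(s)-y(t))^2}h(t)y'(t)\,dt,$$
and the second inequality is an equality for $s\ge\delta$. The right side is a Gaussian mollification of $h$ in the variable $y$, so it tends to $h$ in $L^2$. Since $h=0$ on $[0,\delta]$, the middle term also tends to $h$ in $L^2(0,T)$.

Now write $f=\sum_{j\ge1}h_j$ with $h_j$ as above. Choose $R_j$ so that both errors for $h_j$ are at most $2^{-j}\varepsilon$, and put $\nu=\sum_j\nu_{h_j,R_j}$. ∎

Classical Heston stocks can produce such a curve.

**Lemma 5.5.** Let $\chi>0$, let $P\in C^1[0,T]$ be positive, and let $\delta\in(0,T)$. There are $\theta,\kappa>0$ and a continuous $\sigma>0$ such that the solution of
$$\xi'=\tfrac12\chi\theta^2-\kappa\xi+\tfrac12\sigma^2\xi^2,\qquad\xi(0)=0,$$
satisfies $0\le\xi\le P$ on $[0,T]$ and $\xi=P$ on $[\delta,T]$. If $P$ is $C^\infty$, so is $\sigma$.

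*Proof.* Choose $\kappa$ with $P'+\kappa P>0$. Take $a=\frac12\chi\theta^2$ so small that $a<P'+\kappa P$ and that the solution $\xi_0$ for $\sigma\equiv1$ stays below $P$ on $[0,T]$. Let $\omega$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[\delta,T]$. For $\xi=(1-\omega)\xi_0+\omega P$ we have, on $(0,T]$,
$$\xi'+\kappa\xi-a=\tfrac12(1-\omega)\xi_0^2+\omega(P'+\kappa P-a)+\omega'(P-\xi_0)>0.$$
Define $\sigma^2=2(\xi'+\kappa\xi-a)/\xi^2$. It equals $1$ near $0$. ∎

**Proof of Theorem 3.3.**

*Step 1 (Necessity).* If $\rho_i\sigma_i\equiv0$, the singular set is empty. Otherwise (3.2) and (5.1) give $T-E=\{s\le T:(K_\alpha*G_i^+)(s)=\infty\}$. This is a polar $G_\delta$ set by Lemma 5.3(i).

It remains to show that $\psi$ is bounded near $0$. For a.e. $\tau$, the vector $u=\psi(\tau)$ is finite, all $J_j(u)$ are finite, and
$$u=\big(K^\lambda*(a+(\mathsf A+\lambda I)\psi+\Phi(\cdot,\psi))\big)(\tau).$$
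Fix such a $\tau>0$. The integrand is nonnegative and the kernels are positive. So $u_j=0$ implies $\psi^j=0$ a.e. on $[0,\tau]$, and then $\psi_n^j=0$ there.

As long as $\psi_n$ stays in the box $[0,u]$, (5.5) gives $\psi^j_n(s)\le Cs^{\alpha_j}$ with $C$ independent of $n$. Hence all the $\psi_n$ stay in this box on a common interval $[0,\eta]$. Thus $T\notin\overline E$.

*Step 2 (Sufficiency).* Choose $\delta\in(0,T)$ with $T-E\subset(\delta,T]$. Take $A$ diagonal, $\rho_2=\rho_3=0$ and $\nu_0=\nu_2=\nu_3=0$. Define stocks 2 and 3 by Lemma 5.5 with
$$P_2(s)=1+s,\qquad P_3(s)=1+T^2-s^2,$$
and put $\xi=(0,\xi^2,\xi^3)$. Then (5.7) holds with
$$x(t)=(0,2t,1),\qquad y(s)=s,\qquad\ell(t)=(1+t)^2+T^2.$$
Take $f$ from Lemma 5.3(ii) for the set $T-E$, multiplied by a small positive constant. Take $\nu_1$ from Lemma 5.4. Then $\tilde f=J_1(\xi)\ge0$ has arbitrarily small $L^1$ norm, and $\tilde f-f\in L^2$. The measure $\nu_1$ is carried by $\{x_1=0\}$, so the dynamics of stock 1 are unchanged.

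Let $\phi$ be the continuous Riccati solution for stock 1 alone. System (3.1) says that $\psi^2=\xi^2$, that $\psi^3=\xi^3$, and that $w=\psi^1-\phi$ solves
$$w=K_\alpha*(\tilde f+bw+c_1w^2),\qquad b=\mathsf A_{11}+2c_1\phi.$$
By Lemma 5.1 there is exactly one solution. Proposition 3.2 shows that $\mathcal V<\infty$ and that this solution gives the optimizer. By Lemma 5.1(iii), on $[0,T]$,
$$\{\psi^1=\infty\}=\{K_\alpha*\tilde f=\infty\}=\{K_\alpha*f=\infty\}=T-E.$$
Now apply (5.1). ∎

**Proof of Proposition 4.1.** Let $E'=T-E$ and $0<\delta<\min E'$. Put $\Delta(s)=\big((s-a)(b-s)/(b-a)\big)^2$ on each bounded component $(a,b)$ of $\mathbb R\setminus E'$, and $\Delta=\operatorname{dist}(\cdot,E')^2$ elsewhere. Then $\Delta$ is $C^1$ and comparable to $\operatorname{dist}(\cdot,E')^2$. It is $C^\infty$ when $E$ is a point.

Choose $\bar u>\max_{[0,T]}\Delta$. Define stock 2, with $\rho_2=0$, by Lemma 5.5 with $P=\bar u-\Delta$. Take $A$ diagonal and $\nu_0=\nu_2=0$. Let $\nu_1$ be $\varepsilon$ times the Gamma law of shape $\beta/2$ and rate $\bar u$ on the second axis. The source term in the equation for $\psi^1$ is
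$$\tilde f=\varepsilon\Big(\big(\bar u/(\bar u-\xi^2)\big)^{\beta/2}-1\Big).$$
It is at most $C\varepsilon\operatorname{dist}(\cdot,E')^{-\beta}$, and it is comparable to this function near $E'$. By (4.1), Step 2 above applies for small $\varepsilon$.

For $s\in E'$ we have $\operatorname{dist}(r,E')\le|s-r|$, so $(K_\alpha*\tilde f)(s)=\infty$ because $\beta\ge\alpha$. For $s\notin E'$ the potential is finite. If $E'=\{s_0\}$ and $\beta>\alpha$, scaling gives $(K_\alpha*\tilde f)(s)\asymp|s-s_0|^{\alpha-\beta}$. Items 1 and 2 follow from Lemma 5.1(iii).

Increasing $\gamma$ increases $\chi$. By comparison of ordinary differential equations, the second component then either explodes on $[0,T]$ or exceeds $\bar u$ on an open set, where $J_1=\infty$. So (3.1) has no solution, and item 3 follows from Proposition 3.2(b). ∎

### 5.4 Proof of Theorem 3.4

We build a cascade. A peak in one component triggers a higher and thinner peak in the next, and its effect on the third is so small that the feedback can be cancelled.

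Take $A=0$, $\nu_0=0$, $\rho_i=\rho\in(0,1)$ and $\theta_i=\theta>0$. Read the indices $1,2,3$ cyclically, and let $\nu_i$ be carried by the axis $\mathbb R_+e_{i-1}$. System (3.1) becomes
$$\psi^i=K_\alpha*G^i,\qquad G^i=q(\sigma_i,\psi^i)+j_i(\psi^{i-1}),\qquad q(\sigma,u)=\tfrac\chi2(\theta+\rho\sigma u)^2+\tfrac12\sigma^2u^2,\tag{5.8}$$
where $j_i(u_{i-1})=J_i(u)$. Call $(\sigma,\nu,\psi)$ *regular* if the $\sigma_i$ are continuous and positive, the $\nu_i$ have finite support, and $\psi\ge0$ is a continuous solution on $[0,T]$. Then $G^i\ge\chi\theta^2/2$, so $\psi^i(s)\ge cs^\alpha$ with $c>0$.

*Step 1 (Absorbing errors).* For $\sigma,u\ge0$ we have $\partial_\sigma q\ge\chi\theta\rho u$. Suppose that $\psi^i\ge cs^\alpha$ and that the equation for $G^i$ holds up to a continuous error $r$, with $r(s)=o(s^\alpha)$ at $0$ and $\eta=\sup_s|r(s)|/s^\alpha$ small. Solving for $\sigma_i$ removes the error. The new $\sigma_i$ is continuous and differs from the old one by at most $C\eta$.

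Here is a first application. Suppose that, in a regular triple, $\psi^i$ attains its maximum at $s_*\in(0,\tau)$. Choose $\beta\in C_c^\infty(0,T)$ with $0\le\beta\le1$ and $\beta=1$ only at $s_*$. Replace $\psi^i$ by $\psi^i+\eta\beta$, and $G^i$ by $G^i+\eta K_{1-\alpha}*\beta'$. The resulting errors are $O(\eta)$ and vanish near $0$, so they can be absorbed. Thus we can make the maximizer unique by arbitrarily small uniform changes of $\sigma$ and $G$.

*Step 2 (The first peak).* Fix $\theta$ so small that $\phi=K_\alpha*q(1,\phi)$ has a continuous solution on $[0,T]$. Since $K_\alpha$ is unbounded, there are continuous $f\ge0$ supported in $(\tau/4,\tau/2)$ with $\|f\|_1$ arbitrarily small and $\max K_\alpha*f>3+\max\phi$.

Lemma 5.1 gives a continuous solution of $\psi^1=K_\alpha*(q(1,\psi^1)+f)$. For small $\|f\|_1$, its maximum exceeds $2+\max\phi$, while $\psi^1\le1+\max\phi$ on $[\tau,T]$. Define $\sigma_1\ge1$ by $q(\sigma_1,\psi^1)=q(1,\psi^1)+f$, and put $\sigma_2=\sigma_3=1$, $\psi^2=\psi^3=\phi$, $\nu=0$. After Step 1 we have a regular triple in which $\psi^1$ has a unique maximizer, lying in $(0,\tau)$, and $\max\psi^1>1$.

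*Step 3 (The next peak).* Suppose that, in a regular triple, $\psi^i$ has a unique maximizer $s_*\in(0,\tau)$ and $\max\psi^i>k\ge1$. Put $\Lambda=k+3+\max\psi^{i+1}$ and
$$f_R=\omega_R\big(e^{R\psi^i}-1\big),\qquad\text{with }\omega_R>0\text{ such that }\max_{[0,T]}K_\alpha*f_R=\Lambda.$$
As $R\to\infty$, the density $f_R/\|f_R\|_1$ tends to $0$ uniformly outside every neighbourhood of $s_*$. Its potential at $s_*+\eta$ is therefore at least $(1-o(1))K_\alpha(2\eta)$, for each small $\eta>0$. Since $K_\alpha(0+)=\infty$, it follows that $\|f_R\|_1\to0$. Moreover $\psi^i\ge k'>k$ on some interval, so $\omega_Re^{kR}\to0$.

Add the atom $\omega_R\delta_{Re_i}$ to $\nu_{i+1}$, and keep $\psi^i$ fixed. We restore the three equations in turn.

- *Equation $i+1$* gains the source $f_R$. By Lemma 5.1 it is solved by $\psi^{i+1}+w_R$, where
$$w_R\ge K_\alpha*f_R-o(1),\qquad|w_R|\le CK_\alpha*f_R\le C\Lambda.$$
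So $w_R$ is continuous, and it tends to $0$ in $L^2$ and uniformly away from $s_*$. For large $R$, the maximum of $\psi^{i+1}+w_R$ exceeds $k+1$ and is attained in $(0,\tau)$.
- *Equation $i+2$* gains a source bounded by $C|w_R|$. It is solved by $\psi^{i+2}+v_R$ with $|v_R|\le CK_\alpha*|w_R|$. Hence
$$\|v_R\|_\infty\le C\|w_R\|_2,\qquad|v_R(s)|\le Cs^\alpha\sup_{[0,s]}|w_R|.$$
Using the second bound on $[0,s_*/2]$ and the first elsewhere, we get $\sup_s|v_R(s)|/s^\alpha\to0$. Also $v_R(s)=o(s^\alpha)$ at $0$.
- *Equation $i$* now has an error bounded by $C|v_R|$. Step 1 absorbs it into $\sigma_i$.

The new components are nonnegative because $q\ge0$. By Step 1 we make the maximizer of component $i+1$ unique. The hypothesis of this step then holds for $(i+1,k+1)$. The changes of $\sigma$ in the uniform norm and of $G$ in $L^1$, and the number $\omega_Re^{kR}$, can all be made as small as we wish.

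*Step 4 (The limit).* Iterating gives regular triples $(\sigma^k,\nu^k,\psi_k)$, $k\ge1$, in which some component of $\psi_k$ exceeds $k$ at a point of $(0,\tau)$. The nonlinearity for $\nu^k$ is locally Lipschitz. By continuous dependence there is $\eta_k\in(0,\frac12\min\sigma^k)$ with the following property: whenever $\|\sigma-\sigma^k\|_\infty\le\eta_k$, the system with data $(\sigma,\nu^k)$ has a continuous solution on $[0,T]$, some component of which exceeds $k$ at a point of $(0,\tau)$.

In passing from $k$ to $k+1$, with new atom of weight $\omega_k$ and size $R_k$, we require
$$\omega_ke^{kR_k}\le2^{-k},\qquad\|G_{k+1}-G_k\|_1\le2^{-k},\qquad\|\sigma^{k+1}-\sigma^k\|_\infty\le2^{-k}\min_{l\le k}\eta_l.$$
Then $\sigma^k$ converges uniformly to a positive $\sigma$ with $\|\sigma-\sigma^k\|_\infty\le\eta_k$. The measures $\nu^k$ increase to measures $\nu$ with all exponential moments. Finally, $G_k\to G$ in $L^1$.

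For $k\ge l$ we have $G^i_k\ge q(\sigma^k_i,\psi^i_k)+j^l_i(\psi_k^{i-1})$, where $j^l$ is built from $\nu^l$. Let $k\to\infty$ along an a.e. convergent subsequence, and then let $l\to\infty$. This gives $G\ge F(\cdot,K*G)$ for the data $(\sigma,\nu)$. By Proposition 3.2(a), $\mathcal V<\infty$.

Let $\psi$ be the smallest nonnegative solution for $(\sigma,\nu)$. Every continuous solution of (5.8) is nonnegative, since the integrand is positive near $s=0$ and remains so while the solution is nonnegative. For the data $(\sigma,\nu^k)$, the Picard iterates from $0$ increase and stay below both $\psi$ and the continuous solution. They converge to the latter, by uniqueness of bounded solutions.

So $\psi$ dominates all these continuous solutions, and it is essentially unbounded on $[0,\tau]$. By (3.2), so is $\pi^*$ on $[T-\tau,T]$. A continuous solution for $(\sigma,\nu)$ on $[0,\tau]$ would dominate $\psi$ there. Hence $T_{\max}\le\tau$. ∎

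### 5.5 Proof of Theorem 3.5

We keep the notation of Section 5.1.

(a) Here $\psi(s)=\int_0^sG$ with $G\in L^1$.

(b) If $\psi\in L^r$ with $r\ge2$, then $G\in L^{r/2}$. Young's inequality gives $\psi\in L^{r'}$ whenever $1/r'>2/r-\bar\alpha$. Since $2/r-\bar\alpha\le1/r-(\bar\alpha-\frac12)$, finitely many steps show that $\psi$ is bounded. Then $G$ is bounded and $\psi$ is continuous.

(c) The map (5.5) preserves nonnegative nondecreasing functions. So $\psi$ and $\Phi(\psi)$ are nondecreasing and finite a.e. Hence $G$ is bounded on $[0,\tau]$ for each $\tau<T$.

(d) We use an energy estimate, in the spirit of [BC]. By (a) and (b) we may assume $\alpha=\alpha_1<1$ and $\nu_1\ne0$. Then $J_1(\psi)\in L^1$ implies $\psi\in L^3$.

*Step 1 (Regularity of $\psi_n$).* Extend $\psi_n$ and $G_n$ by zero to negative times, and write $\Delta_hv=v(\cdot+h)-v$. On $(-h,T-h)$,
$$|\Delta_hG_n|\le C_n\big(1_{(-h,0)}+h+|\Delta_h\psi_n|\big).$$
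By (F2) and $K_\alpha\in L^2$, we get $\|\Delta_h\psi_n\|_2\le C_n'h$. Thus $\psi_n\in H^1(0,T)$. Since $\psi_n(0)=0$ and $K_\alpha*K_{1-\alpha}=1$, it follows that $G_n=K_{1-\alpha}*\psi_n'$.

*Step 2 (A uniform energy bound).* For a.e. $\tau$ we have $\sup_n\psi_n(\tau)=\psi(\tau)<\infty$ and $J_1(\psi(\tau))<\infty$. Fix such a $\tau$, and put
$$\Psi_n(s,u)=\int_0^u\big(a+\mathsf A(s)v+\Phi^n(s,v)\big)\,dv.$$
The chain rule gives
$$\mathcal D_n:=\int_0^\tau\psi_n'G_n\,ds=\Psi_n(\tau,\psi_n(\tau))-\int_0^\tau\partial_s\Psi_n(s,\psi_n(s))\,ds.$$
The first term is bounded in $n$ by the choice of $\tau$. The jump term does not depend on $s$, so $|\partial_s\Psi_n(s,u)|\le C(1+u^3)$ uniformly in $n$. Since $0\le\psi_n\le\psi\in L^3$, we conclude that $\sup_n\mathcal D_n<\infty$.

*Step 3 (Hölder continuity).* Let $v=\psi_n'1_{[0,\tau]}$. By Step 1,
$$\mathcal D_n=\frac1{2\Gamma(1-\alpha)}\iint\frac{v(s)v(s')}{|s-s'|^\alpha}\,ds\,ds'=c_\alpha\int_{\mathbb R}|x|^{\alpha-1}|\hat v(x)|^2\,dx,\qquad c_\alpha>0.$$
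For $0\le s<s'\le\tau$, Plancherel's theorem and Cauchy–Schwarz give
$$|\psi_n(s')-\psi_n(s)|^2\le C\mathcal D_n\int_{\mathbb R}|x|^{1-\alpha}\big|\widehat{1_{[s,s']}}(x)\big|^2dx=C'\mathcal D_n\,|s'-s|^\alpha.$$
So $\psi$ agrees a.e. on $[0,\tau]$ with an $\frac\alpha2$-Hölder function. By (F4) it agrees with it everywhere. Let $\tau\uparrow T$. ∎

### 5.6 Proof of Theorem 3.6

*Step 1 (The Riccati system).* Put $y(s)=1-e^{-s}$. The last two equations of (3.1) are linear, with solutions $\xi^2=\frac12z_2(2y-y^2)$ and $\xi^3=z_3y$. For $\xi=(0,\xi^2,\xi^3)$, condition (5.7) holds with equality, with
$$\delta=0,\qquad x(t)=\Big(0,\ \frac2{z_2},\ \frac{2(1-y(t))}{|z_3|}\Big),\qquad\ell(t)=y(t)^2.$$
As in Section 5.3, Lemmas 5.3 and 5.4 give a measure $\nu_1$ such that $\tilde f=J_1(\xi)$ has infinite potential exactly on $T-E$. Both $\|\tilde f\|_1$ and $\int(1+|x|^2)\,d\nu_1$ can be made arbitrarily small, and we assume this throughout. The first equation reads
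$$\psi^1=K_\alpha*\big(\tilde f-\kappa\psi^1+\tfrac12\sigma^2(1-\rho_1^2)(\psi^1)^2\big).\tag{5.9}$$
By Lemma 5.1 it has a unique solution, on $[0,T]$ and on each $[0,\tau]$, and $\{\psi^1=\infty\}=T-E$. With (5.1), this proves item 3 and the final assertion.

Put $p^*=p^\psi=-\gamma\pi^*$. Identity (5.3) with $n=\infty$ gives $\mathbb Ee^{L(p^*)}\le e^{Y(\psi)}$.

*Step 2 (Admissibility).* The function $h=8\sigma^2(\psi^1)^2$ is small in $L^1$. So $v=K_\alpha*(h-\kappa v+\frac12\sigma^2v^2)$ has a solution. Since $V^1$ does not jump, (5.4) gives
$$\int_0^Th(T-t)V^1_t\,dt=\text{const}+\log\mathcal E\Big(\int\sigma v(T-t)\sqrt{V^1_t}\,dW^1_t\Big)_T.$$
Hence $\mathbb Ee^{8\langle I^{p^*}\rangle_T}<\infty$. As $\theta=0$, the process $I=I^{p^*}$ is a continuous local martingale, and $e^{2I}=\mathcal E(4I)^{1/2}e^{4\langle I\rangle}$. By Cauchy–Schwarz, $\mathbb Ee^{2I_\tau}$ is bounded over stopping times $\tau\le T$. So $\pi^*$ is admissible.

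*Step 3 (Optimality).* Put
$$f_n=J^n_1(\xi)+\int_{|x|>n}\xi\cdot x\,\nu_1(dx).$$
These functions are continuous. They increase from $f_0=\int\xi\cdot x\,d\nu_1$ to $\tilde f$, so they are uniformly small in $L^1$ and converge to $\tilde f$ in $L^1$. Let $\psi_n=(w_n,\xi^2,\xi^3)=K*G_n$, where $w_n$ solves (5.9) with $f_n$ in place of $\tilde f$. By Lemma 5.1, each $\psi_n$ is bounded and $G_n\to G$ in $L^1$. Thus
$$Y_n:=\int_0^TG_n(s)\cdot g_0(T-s)\,ds\to Y(\psi).$$
For $p_n=p^{\psi_n}$, identity (5.3) becomes
$$L(p_n)=\log M_T+Y_n+\Theta_n,\qquad\Theta_n=\int_0^T\!\!\int_{|x|>n}\xi(T-t)\cdot x\,\widetilde N(dt,dx).$$
Let $\mathbb Q=M_T\cdot\mathbb P$, as in Lemma 5.2(ii). Under $\mathbb Q$ the stocks are local martingales, and the compensator of the jumps larger than $n$ is unchanged. Since $\mathbb E_{\mathbb Q}\int_0^T|V|<\infty$, we have $\mathbb E_{\mathbb Q}\Theta_n=\mathbb E_{\mathbb Q}I^{p_n}_T=0$ and $\log M_T\in L^1(\mathbb Q)$.

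Let $\pi$ be admissible and $p=-\gamma\pi$. For stopping times $\tau\le T$, Young's inequality gives
$$(I^p_\tau)^+M_T\le e^{I^p_\tau}+M_T\log^+M_T.$$
So $(I^p)^+$ is of class D under $\mathbb Q$, and the local martingale $I^p$ is a $\mathbb Q$-submartingale. By Jensen's inequality,
$$\mathbb Ee^{L(p)}=e^{Y_n}\,\mathbb E_{\mathbb Q}\exp\big(\Theta_n+I^p_T-I^{p_n}_T\big)\ge e^{Y_n}.$$
Letting $n\to\infty$ shows that $\pi^*$ is optimal, with value $U(x_0)e^{Y(\psi)}$.

Finally, the admissible set is convex. By strict convexity, any optimizer satisfies $I^p_T=I^{p^*}_T$. Under $\mathbb P$, the process $I^p$ is a submartingale and $I^{p^*}$ is a martingale. So $I^p$ has constant mean, is a martingale, and equals $I^{p^*}$. Hence $p=p^*$. ∎

**Concluding remark.** We do not know whether the incomplete blow-up of Theorem 3.4 can occur with two stocks, or with bounded or Gaussian jump sizes.

## References

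[ACLP] E. Abi Jaber, C. Cuchiero, M. Larsson, S. Pulido. A weak solution theory for stochastic Volterra equations of convolution type. *Ann. Appl. Probab.* 31 (2021). Numbering as in arXiv:1909.01166.

[AD] F. Aichinger, S. Desmettre. Utility maximization in multivariate Volterra models. *SIAM J. Financial Math.* 14 (2023).

[ALP] E. Abi Jaber, M. Larsson, S. Pulido. Affine Volterra processes. *Ann. Appl. Probab.* 29 (2019).

[BC] P. Baras, L. Cohen. Complete blow-up after $T_{\max}$ for the solution of a semilinear heat equation. *J. Funct. Anal.* 71 (1987).

[BLP] A. Bondi, G. Livieri, S. Pulido. Affine Volterra processes with jumps. *Stochastic Process. Appl.* 168 (2024).

[Ch] G. Choquet. Sur les $G_\delta$ de capacité nulle. *Ann. Inst. Fourier* 9 (1959).

[De] J. Deny. Sur les infinis d'un potentiel. *C. R. Acad. Sci. Paris* 224 (1947).

[DG1] S. B. Dro, E. Gnabeyeu. Optimal Merton's problem under multivariate affine Volterra models with jumps. arXiv:2605.00688.

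[DG2] S. B. Dro, E. Gnabeyeu. On explicit solutions to a class of quadratic BSDEJs driven by affine Volterra processes with jumps and applications. arXiv:2604.01300.

[GGP] S. Gerhold, C. Gerstenecker, A. Pinter. Moment explosions in the rough Heston model. *Decis. Econ. Finance* 42 (2019).

[GKMR] R. Gorenflo, A. Kilbas, F. Mainardi, S. Rogosin. *Mittag-Leffler Functions, Related Topics and Applications*. Springer, 2014.

[Gn] E. Gnabeyeu. On utility maximization under multivariate fake stationary affine Volterra models. arXiv:2603.11046.

[GV] V. Galaktionov, J. L. Vázquez. Continuation of blowup solutions of nonlinear heat equations in several space dimensions. *Comm. Pure Appl. Math.* 50 (1997).

[HN] W. Hansen, I. Netuka. On Evans' and Choquet's theorems for polar sets. arXiv:2002.08091.

[HW] B. Han, H. Y. Wong. Merton's portfolio problem under Volterra Heston model. *Finance Res. Lett.* 39 (2021).

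[KM] M. Keller-Ressel, E. Mayerhofer. Exponential moments of affine processes. *Ann. Appl. Probab.* 25 (2015).

[KS] D. Kramkov, W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* 9 (1999).

[La] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

[LY] P. Lin, J. Yong. Controlled singular Volterra integral equations and Pontryagin maximum principle. arXiv:1712.05911.

[Ma] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[Me] R. C. Merton. Lifetime portfolio selection under uncertainty: the continuous-time case. *Rev. Econ. Stat.* 51 (1969).

## Appendix A. Existence of the market

**Proposition A.1.** Under Assumption 2.1, a market exists for all $\theta\in\mathbb R^d_+$ and $\rho\in[-1,1]^d$.

*Proof.* We use [ACLP, Theorems 1.2, 1.4, 1.6 and Corollary 1.5] with $p=2$. These results cover our kernels. They concern equations $V=g_0+K*dZ$ in which $Z$ has characteristics $(b,a,\nu)(V)$ satisfying
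$$|b(v)|^2+|a(v)|+\int|x|^2\,\nu(v,dx)\le c\,(1+|v|^2),$$
and they give the following.

- A weak $L^2$ solution exists if $b$ and $a$ are continuous and $v\mapsto|x|^2\nu(v,dx)$ is weakly continuous.
- Solutions with a common constant $c$ are bounded in $L^2(\Omega\times[0,T])$ and tight in $L^2_{\rm loc}$.
- If the generators converge locally uniformly on $C^2_c$ test functions, every weak limit of $(V^n,Z^n)$ solves the limiting equation.

We extend $\sigma$ to a bounded continuous function on $\mathbb R$ and treat time as an extra coordinate with zero kernel.

For each $n$, take a solution in which $Z^n$ is the sum of the drift $\int(A-n\operatorname{diag}(\sigma_i(T-t)^2))V^n_t\,dt$ and of uncompensated jumps with intensity
$$\nu_0+\sum_i(V^{n,i}_t)^+\big(\nu_i+n^2\sigma_i(T-t)^2\delta_{e_i/n}\big).$$
All jumps are nonnegative, so (F3), applied path by path, gives $V^n\ge0$. Consequently, after compensating the jumps, the drift of $Z^n$ is $b(V^n)$ with
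$$b(v)=Av+\int x\,\nu_0(dx)+\sum_iv_i^+\int x\,\nu_i(dx).$$
With this drift the growth bound holds uniformly in $n$. So $(V^n)$ is tight and bounded in $L^2(\Omega\times[0,T])$.

Over any time interval of length $h$, the drift of $Z^n$ and the predictable bracket of its martingale part change by at most $C(h+\sqrt h\,\|V^n\|_2)$. By Aldous's criterion, $(Z^n)$ is tight. By Taylor's formula, the generators converge to that of (2.1). Every limit point is therefore a nonnegative weak solution.

Let $N$ be the jump measure of $Z$. On an extension of the probability space, represent the continuous martingale part of $Z$ by a Brownian motion $W$. Put $B^i=\rho_iW^i+\sqrt{1-\rho_i^2}\,W'^i$ with an independent Brownian motion $W'$. Finally, $\mathbb EV$ solves a linear Volterra equation with continuous forcing term, so it is essentially bounded. ∎
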